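# The computational price of misspecification under covariate shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is off by at most $\epsilon$ at every point is accurate under any test distribution. Yet fitting it by least squares can give test loss of order $C\epsilon^2$, where $C$ bounds the ratio of test to training density. Amortila, Cao and Krishnamurthy removed the factor $C$ with an apparently intractable estimator and left the computational question open. We settle it for linear regression in $d$ dimensions with arbitrary covariates. For every even $k$, a convex program on $d^{O(k)}$ examples reduces the factor to $O(C^{2/k})$, for all test distributions at once. If noisy XOR is hard, no polynomial-time learner reduces it to $C^{o(1)}$. If planted constraint satisfaction is hard, our trade-off is optimal up to a constant in the exponent, so removing the factor efficiently takes $d^{\Theta(\log C)}$ examples. An analogous lower bound holds unconditionally for statistical queries. Given unlabeled test examples, however, we remove the factor in polynomial time at a nearly optimal statistical rate. Both algorithms build on the min-max approach to abstention of Kalai and Kanade.

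## 1 Introduction

When the regression function $f$ belongs to the class being fit, least squares tolerates covariate shift well. If the test distribution $Q$ and training distribution $P$ satisfy $Q\le CP$ pointwise, collecting $C$ times as much data makes up for the shift. This fails once the model is slightly wrong. Suppose we only know that some linear function is uniformly close to $f$:
$$|w^*\cdot x-f(x)|\le\epsilon\quad\text{for all }x.\tag{1}$$
Then $w^*$ has squared error at most $\epsilon^2$ under every $Q$, but least squares may have error of order $C\epsilon^2$ even with infinite data.

Amortila, Cao and Krishnamurthy [2] (henceforth ACK) call this *misspecification amplification*. It matters when a predictor must serve a small subpopulation, and in reinforcement learning, where the learned policy induces the shift. For a finite bounded class $F$, their disagreement-based regression has test loss $17\epsilon^2+O(C\log(|F|/\delta)/n)$ with probability $1-\delta$. Its objective is neither convex nor continuous, and they leave open the computational cost of avoiding amplification. For general linear models, the efficient methods that we know of without test data pay either the factor $C$ or a factor that grows with $d$.

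A one-dimensional example shows both the problem and our approach. Let $\epsilon=C^{-1/2}$ with $C$ large. On a region $S$ of training mass $1/C$, let $x=1$ and $f(x)=1$. Elsewhere let $x=\epsilon$ and $f(x)=0$. Then $w^*=1$ satisfies (1), but least squares converges to $w\approx1/2$ and has loss about $C\epsilon^2/4$ on $S$. An oracle who knew $S$ would give weight only to the examples in $S$. In high dimension, the right weights may be too complex to learn.

Kalai and Kanade [12] met a similar obstacle in deciding which test examples to abstain on. They minimize a worst-case bound that involves only observed quantities. The minimum is then at least as good as the choice of an oracle who knows $P$, $Q$ and $f$, although that choice is never learned. We apply this idea to the weights on training examples.

**Interpretation.** The oracle appears only in the analysis, so it may use anything. When test examples are available, it obtains weights by rejection sampling from $P$ to $Q$. When they are not, it weights each example by a power of our own estimator's error. That error is unknown but linear, so its powers lie in a known space of polynomials. The degree of these polynomials governs the computational cost.

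### 1.1 Algorithmic results

The learner sees $n$ iid training examples in $\mathbb R^d\times[-1,1]$, with marginal $P$ and regression function $f$ satisfying (1). Nothing else is assumed about $P$ or $w^*$. The test loss is $\ell_Q(f,h):=\mathbb E_{x\sim Q}(h(x)-f(x))^2$. Our algorithms are not told $\epsilon$ or $C$, and $\kappa$ denotes an absolute constant. Proofs are in Appendix B.

**Theorem 1 (No test examples).** *For every even $k\ge2$ and $\delta\in(0,1)$, an algorithm running in time $\mathrm{poly}(n,(2d)^k)$ outputs $h$ such that, with probability at least $1-\delta$, simultaneously for all $C\ge1$ and all $Q\le CP$,*
$$\ell_Q(f,h)\le\kappa\left(C^{2/k}\epsilon^2+\frac{C\,(2d)^{3k/2-2}\ln^2(2n/\delta)}{n}\right).$$

Thus any fixed positive power of $C$ is attainable in polynomial time. For $C\ge2$, taking $k=2\lceil\lg C\rceil$ removes amplification in quasi-polynomial time. With test examples, polynomial time suffices.

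**Theorem 2 (Unlabeled test examples).** *Suppose the learner also receives $n$ independent unlabeled examples from $Q\le CP$. For every $\delta\in(0,1)$, an algorithm running in time $\mathrm{poly}(n,d)$ outputs $h$ such that, with probability at least $1-\delta$,*
$$\ell_Q(f,h)\le\kappa\left(\epsilon^2+\frac{C\,(d\ln 2n+\ln(1/\delta))}{n}\right).$$

Up to constants, this is the guarantee of ACK with $d\ln2n$ in place of $\log|F|$. Both theorems extend to arbitrary $Q$ at an additional cost of $\kappa\,\mathrm D_C(P\|Q)$, where $\mathrm D_C(P\|Q):=\sum_x(Q(x)-CP(x))_+$ is the divergence used in [12]. We prove them in this form.

### 1.2 Hardness results

Fix $\epsilon$ and $C$. Call a learner without test examples *$(\epsilon,C)$-accurate* if $\mathbb E\,\ell_Q(f,h)\le2^{-12}$ for all large $d$, all instances satisfying (1), and all $Q\le CP$. It may know $\epsilon$ and $C$ and output any efficiently evaluable $h$. Say that it has *amplification $A$* if its worst-case expected loss is at most $A\epsilon^2+o(1)$ as $d\to\infty$, for each fixed $\epsilon$. A learner that is not $(\epsilon,C)$-accurate must have $A\ge2^{-12}/\epsilon^2$.

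Let $U$ be uniform on $\{\pm1\}^L$, and let $\lambda$ be another distribution on this cube. In the *planted problem* for $\lambda$, a secret $s\in\{\pm1\}^N$ is drawn uniformly. Each sample consists of uniformly random distinct indices $i_1,\dots,i_L\in[N]$ and signs $\sigma_j=\tau_js_{i_j}$, for a fresh $\tau\sim\lambda$. In a *null* sample the signs are uniform. The problem is *hard* with a given number of samples if no $\mathrm{poly}(N)$-time algorithm identifies each of the two cases with probability at least $2/3$ for all large $N$.

**Assumption 1 (Noisy XOR, or sparse LPN; see [1, 5, 9]).** There is $\gamma\in(0,1/2)$ such that, for all large $K$, the planted problem for $(1+\frac12\tau_1\cdots\tau_K)U$ on $K$ bits is hard with $N^{\gamma K}$ samples.

**Theorem 3 (Amplification is unavoidable).** *Under Assumption 1 there is $c>0$ such that, for every $m\ge1$ and all sufficiently large $C$, no polynomial-time learner using $d^m$ examples is $(C^{-c/m^2},C)$-accurate.*

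So no polynomial-time learner guarantees loss $C^{o(1)}\epsilon^2+\mathrm{poly}(d,C)/n^{\Omega(1)}$. A least-squares oracle does not help, since linear least squares is already efficient. A stronger assumption determines the trade-off. Call $\lambda$ *$k$-wise uniform* if every $k$ of its coordinates are jointly uniform.

**Assumption 2 (Planted constraint satisfaction; see [9, 13]).** For every $k\ge2$, every $k$-wise uniform $\lambda$ with full support, and every $m<(k+1)/2$, the planted problem for $\lambda$ is hard with $N^m$ samples.

**Theorem 4 (Matching trade-off).** *Let $k\ge2$ be even, $C\ge2^{8k}$ and $\epsilon=26\,C^{-1/k}$.*

*(a) Under Assumption 2, no polynomial-time learner using $d^m$ examples, with $m<(k+1)/2$, is $(\epsilon,C)$-accurate.*

*(b) Unconditionally, no learner making $d^{k/3}$ statistical queries of tolerance $d^{-k/3}$ is $(\epsilon,C)$-accurate.*

*In both cases the amplification is at least $2^{-22}C^{2/k}$.*

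Under Assumption 2, Theorems 1 and 4 show that the best amplification achievable efficiently from $d^m$ examples, for $m>1$ and large $C$, is $C^{\Theta(1/m)}$. Constant amplification takes $d^{\Theta(\log C)}$ examples. For $1<m<3/2$ the answer is $\Theta(C)$, so at nearly linear sample sizes no efficient learner improves on the factor paid by least squares.

**Contributions and organization.** We determine the computational cost of avoiding amplification in linear regression, and show that unlabeled test examples eliminate it. Section 2 gives a statistical bound for a general space of weights, and Section 3 gives the algorithm. Sections 4 and 5 choose the space with and without test examples. Section 6 constructs the hard instances.

### 1.3 Related work

ACK [2] is the closest work. Their estimator is also a min-max, over the regions where two hypotheses differ substantially. We maximize over a linear space of weights, which gives a convex program. For error in sup norm, a factor of order $\sqrt d$ is achievable by optimal design and is nearly necessary [14]. Maran and Szepesvári [15] relate the sup-norm error of least squares to a Lebesgue constant and improve it under spectral structure.

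Using unlabeled test data to reweight is an established idea. Mansour, Mohri and Rostamizadeh [16] match second moments by semidefinite programming, which leaves an additive error of order $n^{-1/2}$. Theorem 2 obtains the fast rate by requiring only one-sided domination, after abstaining on a few test examples. The abstention program and the rejection-sampling comparison are adapted from [12], which builds on [11]. Spectral filtering of test examples appears in [10], and Gaussian rounding of a dual program in [6].

Several other ingredients have precedents. Polynomial reweightings were used as certificates for learning halfspaces with Tsybakov noise [7]. Separating off points of high leverage goes back at least to [3]. Daniely [5] combined noisy XOR with polynomial features to prove hardness for halfspaces. Matching low-order moments is the standard route to statistical query lower bounds [8, 9].

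### 1.4 Definitions

For simplicity the domain $X\subseteq\mathbb R^d$ is countable, and $f:X\to[-1,1]$. Training examples are $(\bar x_i,\bar y_i)$ with $\mathbb E[\bar y_i\mid\bar x_i]=f(\bar x_i)$, and $\bar X$ is the matrix with rows $\bar x_i$. Test examples are $x_1,\dots,x_n$. Running times are also polynomial in the bit length of the input, including $\delta$. A statistical query asks for the training expectation of a $[-1,1]$-valued function of $(x,y)$, and may receive any answer within the tolerance.

We always output $h(x):=\max(-1,\min(1,\hat w\cdot x))$ for some $\hat w$. Write
$$u(x):=(\hat w-w^*)\cdot x,\qquad u_i:=u(\bar x_i),\qquad\phi(z):=\min(1,z^2),\qquad\epsilon_n:=\epsilon+1/n.$$
Since $|h-f|\le\epsilon+\min(2,|u|)$,
$$\ell_Q(f,h)\le2\epsilon^2+8\,\mathbb E_Q\,\phi(u).\tag{2}$$
Finally, $\Delta:=\kappa_0(d\ln2n+\ln(4/\delta))$, where $\kappa_0$ is the absolute constant of Fact 1 in Appendix A.

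## 2 Information-theoretic bounds for reweighting

Let $\Omega\subseteq\mathbb R^n$ be spanned by $p$ vectors chosen without looking at the labels. Define
$$W:=\mathrm{span}\{(\omega_i\,v\cdot\bar x_i)_{i\le n}:\ \omega\in\Omega,\ v\in\mathbb R^d\},\qquad\rho:=\left\lceil\sqrt{2dp+4\ln(4/\delta)}\,\right\rceil,$$
$$\Gamma(w):=\max_{q\in W,\ \|q\|_1\le1}\ \Big(\langle q,\bar y-\bar Xw\rangle-\rho\|q\|_2\Big).\tag{3}$$
Thus $\Gamma(w)$ is the largest weighted residual that noise cannot explain. It contains no unknowns, and its minimum is at most its value at the unknown $w^*$. This gives a guarantee for every weighting in $\Omega$ at once.

**Lemma 1 (Weights in hindsight).** *With probability at least $1-\delta/4$, every $\hat w$ with $\Gamma(\hat w)\le\inf\Gamma+1/n$ satisfies*
$$\sum_i\omega_iu_i^2\le8\epsilon_n^2\|\omega\|_1+8\rho^2\|\omega\|_\infty\quad\text{for all nonnegative }\omega\in\Omega.\tag{4}$$

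In particular, $\omega$ may depend on $w^*$ and on $\hat w$ itself.

## 3 The algorithm (with or without test examples)

The dual of (3) asks for the smallest uniform correction of the labels under which some linear function fits.

> **Algorithm MMR (Min-Max Residual)**
>
> Input: training examples, $\delta$, and $p$ vectors spanning $\Omega$.
>
> 1. Compute the orthogonal projection $\Pi$ onto $W$.
> 2. Among $(w,b)\in\mathbb R^d\times\mathbb R^n$ with $\|\Pi(\bar y-\bar Xw-b)\|_2\le\rho$, find $(\hat w,\hat b)$ minimizing $\|b\|_\infty$ to within $1/n$.
> 3. Output $x\mapsto\hat w\cdot x$, clipped to $[-1,1]$.

**Lemma 2 (Implementation).** *MMR runs in time $\mathrm{poly}(n,d,p)$, and its output satisfies $\Gamma(\hat w)\le\inf\Gamma+1/n$.*

It remains to choose $\Omega$.

## 4 Regression with test examples

Here a single weighting suffices, so $p=1$. We choose it together with fractional abstentions $a_j$ on the test examples:
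$$\min_{\substack{a\in[0,1]^n\\ \omega\ge0,\ \|\omega\|_1\le8n}}\ \sup_{v\in\mathbb R^d}\ \Big[\sum_j\big(a_j+(1-a_j)(v\cdot x_j)^2\big)-\sum_i\omega_i(v\cdot\bar x_i)^2+\rho^2\|\omega\|_\infty\Big].\tag{5}$$
The supremum is finite exactly when
$$\sum_j(1-a_j)x_jx_j^\top\preceq\sum_i\omega_i\bar x_i\bar x_i^\top,\tag{6}$$
and it then equals $\sum_ja_j+\rho^2\|\omega\|_\infty$. So (5) is a semidefinite program. We solve it and run MMR with $\Omega=\mathrm{span}\{\omega\}$.

The final predictor never abstains. An abstention in (5) means that we give up on certifying that example and charge it the maximum loss. As in [12], the program does at least as well as an oracle who knows $P$ and $Q$.

**Lemma 3 (Oracle value).** *A point satisfying (6), with value within $1$ of the optimum of (5), can be found in time $\mathrm{poly}(n,d)$. Suppose $D:=\mathrm D_C(P\|Q)\le1/2$ and $n\ge16C\ln(4/\delta)$. Then, with probability at least $1-3\delta/4$, the conclusion of Fact 1 holds for the test sample and the optimum is at most*
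$$4nD+18C\Delta+32C\rho^2.$$

## 5 Regression without test examples

The worst test distribution concentrates where $|u|$ is large. This suggests the weights $\omega_i=u_i^{k-2}$. Without its noise term, (4) would then bound the $k$th moment of $u$ by $O(\epsilon)^k$, and Hölder's inequality would give test loss $O(C^{2/k}\epsilon^2)$.

The noise term involves the largest weight. To control it, we repeatedly set aside examples of high leverage. Let $R_0:=[n]$. While $R_j$ is nonempty, put
$$n_j:=|R_j|,\qquad G_j:=\sum_{i\in R_j}\bar x_i\bar x_i^\top,\qquad R_{j+1}:=\{i\in R_j:\ \bar x_i^\top G_j^+\bar x_i>2d/n_j\},$$
and $B_j:=R_j\setminus R_{j+1}$, where $G_j^+$ is the pseudoinverse. The leverages $\bar x_i^\top G_j^+\bar x_i$ sum to at most $d$ over $R_j$, so $|R_{j+1}|<n_j/2$. Hence there are $J\le\lg2n$ layers $B_j$, they partition $[n]$, and $\sum_jn_j\le2n$.

Let $\Omega_k$ consist of the vectors that agree, on each layer, with some polynomial in $\bar x_i$ of degree at most $k-2$. It is spanned by $p\le J(d+1)^{k-2}$ vectors. We run MMR with $\Omega=\Omega_k$.

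**Lemma 4 (Tail of the error).** *Suppose (4) holds for $\Omega_k$. Let $\Lambda:=8\rho^2(2d)^{k/2-1}$. For every $C\ge1$ and $\theta:=16C^{2/k}\epsilon_n^2$,*
$$\frac1n\sum_i(u_i^2-\theta)_+\le\frac{2\theta}C+\frac{2J\Lambda}n.$$

## 6 Hardness

For $\tau\in\{\pm1\}^L$ write $t(\tau):=\sum_j\tau_j$. An *$(r,\epsilon,C)$-gadget* consists of a distribution $\mu$ on $\{\pm1\}^L$ that is invariant under negation, and an odd function $g:\{\pm1\}^L\to[-1,1]$ depending only on $t$, such that:

- $|g-\pi(t)|\le\epsilon$ everywhere, for some univariate polynomial $\pi$ of degree at most $r$;
- $\mu(|g|\ge3/8)\ge1/C$.

Its *planted distribution* is $\lambda:=(1+g)\mu$.

We turn a sample $(i,\sigma)$ for $\lambda$ into a regression example as follows. Draw a uniform sign $y$ and put $z:=y\sum_j\sigma_je_{i_j}\in\mathbb R^N$. Let $x$ list the monomials in $z$ of degree at most $r$, so $d\le(N+1)^r$.

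In the null case $y$ is independent of $x$. In the planted case put $\tau':=y\tau$. The pair $(\tau',y)$ has probability $\frac12(1+yg(\tau'))\mu(\tau')$, and $t(\tau')=s\cdot z$. Hence $\tau'\sim\mu$ and $f(x)=g(\tau')$. Since $\pi(s\cdot z)$ is linear in $x$, condition (1) holds.

**Lemma 5 (Reduction).** *Fix an $(r,\epsilon,C)$-gadget with $r\ge1$. An $(\epsilon,C)$-accurate polynomial-time learner using $d^m$ examples solves the planted problem for $\lambda$ in polynomial time with $O(C(N+1)^{rm}+C^2)$ samples.*

We use two gadgets. Write $\chi_S(\tau):=\prod_{j\in S}\tau_j$, and let $\kappa_1\ge1$ be the constant of Fact 3.

**Lemma 6 (XOR gadget).** *Let $K$ be odd, $L=2K$, and let $T$ be an integer with $1\le T\le K/2$. Take $\mu=U$ and $g=\frac12\binom LK^{-1}\sum_{|S|=K}\chi_S$. This is a $(\lfloor\kappa_1\sqrt{TL}\rfloor,\,2^{-T/2},\,4^K)$-gadget.*

**Lemma 7 (Moment-matching gadget).** *For even $k\ge2$ and $C\ge2^{8k}$, there is a $(1,26C^{-1/k},C)$-gadget whose planted distribution is $k$-wise uniform with full support. Moreover $\mu(\{\mathbf 1,-\mathbf 1\})\ge1/C$ and $g(\mathbf 1)\ge3/8$.*

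## 7 Conclusions

A convex objective with no unknowns competes with weightings that only an oracle could choose. With unlabeled test examples, this removes misspecification amplification in polynomial time. Without them it trades amplification against polynomial degree, and under Assumption 2 this trade-off is optimal up to a constant in the exponent.

That constant remains open: for amplification of order $C^{2/k}$, our upper and lower sample exponents are about $3k/2$ and $k/2$. It would also be interesting to derive Theorem 4(a), with some exponent $\Omega(k)$, from Assumption 1 alone.

## 8 Limitations and societal impact

Our algorithms cover linear models, and we have not optimized constants. Theorems 3 and 4(a) rest on unproved average-case assumptions.

Theorem 1 bounds the error on every subpopulation of mass at least $1/C$, including groups that were never identified. This protection depends on (1), which can fail for a group that the features describe poorly.

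## A Cited facts

**Fact 1 (Relative VC bounds; [4, Theorem 5.1]).** *Let $\hat P$ be the empirical distribution of $n'\le n$ iid draws from any distribution $P'$ on $X$. With probability at least $1-\delta/4$, every function $\psi(x)=(\phi(v\cdot x)-\theta)_+$ with $v\in\mathbb R^d$ and $\theta\ge0$ satisfies*
$$\mathbb E_{P'}\psi\le2\,\mathbb E_{\hat P}\psi+\Delta/n'\qquad\text{and}\qquad\mathbb E_{\hat P}\psi\le2\,\mathbb E_{P'}\psi+\Delta/n'.$$

The cited theorem gives these bounds for indicators of the sets $\{x:(v\cdot x)^2>z\}$, which form a class of VC dimension $O(d)$. Integrating over $z\in[\theta,1]$ gives the stated form.

**Fact 2 (Hypercontractivity; [17, Theorems 9.21 and 9.22]).** *Under $U$, a polynomial $q$ of degree at most $k$ satisfies $\|q\|_2\le e^k\|q\|_1$, and $\|q\|_a\le(a-1)^{k/2}\|q\|_2$ for $a\ge2$.*

**Fact 3 (Approximate degree; [18, 19]).** *There is an absolute constant $\kappa_1\ge1$ with the following property. Let $1\le T\le L/4$. A symmetric $\{0,1\}$-valued function of $L$ bits that is constant on Hamming weights in $[T,L-T]$ is uniformly within $4^{-T}$ of a polynomial of degree at most $\kappa_1\sqrt{TL}$ in the Hamming weight.*

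We also use the ellipsoid method in its standard form. Suppose a convex body has an efficient separation oracle, lies in a ball of radius $2^{\mathrm{poly}}$ and contains one of radius $2^{-\mathrm{poly}}$. Then a feasible point minimizing a maximum of polynomially many linear functions, to inverse-polynomial accuracy, can be found in polynomial time.

## B Deferred proofs

### B.1 Proofs of the theorems from the introduction

*Proof of Theorem 1.* Run MMR with $\Omega_k$. Lemma 2 gives the running time. With probability at least $1-\delta/2$, both (4) and the conclusion of Fact 1 for the training sample hold. On this event fix any $C$ and $Q$, let $D=\mathrm D_C(P\|Q)$, and take $\theta$ from Lemma 4. Since $0\le(\phi(u)-\theta)_+\le\min\{1,(u^2-\theta)_+\}$,
$$\begin{aligned}\mathbb E_Q\phi(u)&\le\theta+D+C\,\mathbb E_P(\phi(u)-\theta)_+\\&\le\theta+D+C\Big(\frac{4\theta}C+\frac{4J\Lambda}n+\frac\Delta n\Big)=5\theta+D+\frac{C(4J\Lambda+\Delta)}n.\end{aligned}$$
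Here $\theta\le32C^{2/k}\epsilon^2+32C/n$. Also $dp\le J(2d)^{k-1}$, so
$$J\Lambda+\Delta=O\big((2d)^{3k/2-2}\ln^2(2n/\delta)\big).$$
Now apply (2). ∎

*Proof of Theorem 2.* The loss never exceeds $4$. So the bound, with its extra term $\kappa D$, is trivial unless the hypotheses of Lemma 3 hold. Assume they do.

Let $(a,\omega)$ be the computed solution of (5), and let $\mathrm{OPT}$ be the optimum. The vector $\omega$ does not depend on the labels, so the conclusions of Lemmas 1 and 3 hold together with probability at least $1-\delta$. Using $\phi(z)\le a_j+(1-a_j)z^2$, then (6), then (4),
$$\sum_j\phi(u(x_j))\le\sum_ja_j+\sum_i\omega_iu_i^2\le\sum_ja_j+64n\epsilon_n^2+8\rho^2\|\omega\|_\infty\le64n\epsilon_n^2+8(\mathrm{OPT}+1).$$
Fact 1 for the test sample gives
$$\mathbb E_Q\phi(u)\le128\epsilon_n^2+\frac{16(\mathrm{OPT}+1)+\Delta}n.$$
Substitute the bound of Lemma 3, note that $\rho^2=O(d+\ln(1/\delta))$, and apply (2). ∎

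*Proof of Theorem 3.* Let $K$ be the largest odd integer with $4^K\le C$, and let $T:=\lfloor\gamma^2K/(8\kappa_1^2m^2)\rfloor$. For large $C$ we have $1\le T\le K/2$, $T\ge\gamma^2K/(16\kappa_1^2m^2)$ and $\lg C\le4K$. Lemma 6 therefore gives an $(r,C^{-c/m^2},C)$-gadget with
$$r\le\kappa_1\sqrt{2KT}\le\frac{\gamma K}{2m},\qquad c:=\frac{\gamma^2}{128\kappa_1^2}.$$

Given a noisy XOR sample on $K$ indices, append $K$ further random distinct indices with uniform signs, and permute the $2K$ positions at random. This maps null samples to null samples, and planted samples to planted samples for $(1+g)U$.

By Lemma 5, an accurate learner would solve noisy XOR with $O(C(N+1)^{\gamma K/2}+C^2)$ samples. For large $N$ this is below $N^{\gamma K}$, contradicting Assumption 1. ∎

*Proof of Theorem 4.* Use the gadget of Lemma 7, so that $d=N+1$.

(a) By Lemma 5, an accurate learner solves the planted problem with $N^{m'}$ samples, for any positive $m'\in(m,(k+1)/2)$ and large $N$. This contradicts Assumption 2.

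(b) Since $\lambda$ is $k$-wise uniform, the density of a planted sample relative to a null sample is
$$1+\sum_{A\subseteq[N],\ |A|>k}\chi_A(s)\,\psi_A(i,\sigma).$$
Here $\psi_A(i,\sigma):=(\mathbb E_\lambda\chi_S)\chi_S(\sigma)$ if $A=\{i_j:j\in S\}$ for some $S\subseteq[L]$, and $\psi_A(i,\sigma):=0$ otherwise. Under the null distribution the $\psi_A$ are orthogonal, and
$$\mathbb E\,\psi_A^2\le\Pr[A\subseteq\{i_1,\dots,i_L\}]\le(L/N)^{k+1}.$$

After averaging over $y$, a query is a $[-1,1]$-valued function $q(i,\sigma)$. By Parseval's identity in $s$ and Bessel's inequality,
$$\mathbb E_s\big(\mathbb E_{\mathrm{planted}}\,q-\mathbb E_{\mathrm{null}}\,q\big)^2=\sum_A\langle q,\psi_A\rangle^2\le(L/N)^{k+1}.$$

Answer each query with its null expectation whenever the tolerance permits. Fix the learner's coins and consider its run on null answers. Neither its queries nor its output $h_0$ depend on $s$. By Chebyshev's inequality and a union bound, the actual run differs from this one with probability at most
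$$d^{k/3}\cdot d^{2k/3}(L/N)^{k+1}=O(1/N)$$
over $s$.

Let $Q_s$ be the training marginal $P$ conditioned on $|s\cdot z|=L$, that is, on $\tau'=\zeta\mathbf 1$ for a sign $\zeta$. Then $Q_s\le CP$ and $f(x)=\zeta g(\mathbf 1)$. When $s$ is uniform and $x\sim Q_s$, the sign $\zeta$ is uniform and independent of $x$. Therefore $\mathbb E_s\,\ell_{Q_s}(f,h_0)\ge9/64$.

We may assume outputs are clipped, so losses are at most $4$. Hence for some $s$ the learner's expected loss is at least $9/64-O(1/N)$, which exceeds $2^{-12}$ for large $N$.

The last assertion of the theorem holds because $2^{-12}/26^2\ge2^{-22}$. ∎

### B.2 Proofs from Sections 2 and 3: the min-max program

*Proof of Lemma 1.* Condition on all the covariates. The variables $\xi_i:=\bar y_i-f(\bar x_i)$ are independent and centered, and each lies in an interval of length $2$. Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. By Hoeffding's lemma and $\dim W\le dp$,
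$$\mathbb E\,e^{\|\Pi\xi\|_2^2/4}=\mathbb E\,e^{\langle\Pi Z,\xi\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi Z\|_2^2/4}\le2^{dp/2}.$$
Markov's inequality gives $\|\Pi\xi\|_2\le\rho$ with probability at least $1-\delta/4$. On that event (1) implies $\Gamma(w^*)\le\epsilon$, and hence $\Gamma(\hat w)\le\epsilon_n$.

By homogeneity, $|\langle q,\bar y-\bar Xw\rangle|\le\Gamma(w)\|q\|_1+\rho\|q\|_2$ for all $q\in W$ and all $w$. Applying this at $w^*$ and at $\hat w$ gives
$$\sum_iq_iu_i\le2\epsilon_n\|q\|_1+2\rho\|q\|_2.$$

Take $q_i=\omega_iu_i$, which defines an element of $W$, and let $V:=\sum_i\omega_iu_i^2$. Then $\|q\|_1\le\sqrt{V\|\omega\|_1}$ and $\|q\|_2\le\sqrt{V\|\omega\|_\infty}$. So
$$\sqrt V\le2\epsilon_n\sqrt{\|\omega\|_1}+2\rho\sqrt{\|\omega\|_\infty},$$
and squaring gives (4). ∎

*Proof of Lemma 2.* For $q\in W$, we have $-\rho\|q\|_2=\min\{-\langle q,e\rangle:e\in W,\ \|e\|_2\le\rho\}$. By the minimax theorem and $\ell_1$–$\ell_\infty$ duality,
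$$\Gamma(w)=\min_{e\in W,\ \|e\|_2\le\rho}\mathrm{dist}_\infty(\bar y-\bar Xw-e,\,W^\perp)=\min\{\|b\|_\infty:\ \|\Pi(\bar y-\bar Xw-b)\|_2\le\rho\}.$$
So step 2 minimizes $\Gamma$ to within $1/n$.

To carry it out, let $\Pi'$ project onto the orthogonal complement in $W$ of the range of $\Pi\bar X$. A vector $b$ is feasible for some $w$ exactly when $\|\Pi'(\bar y-b)\|_2\le\rho$, and such a $w$ is found by least squares. Since $b=\bar y$ is feasible, we may restrict to $b\in[-2,2]^n$. The resulting body contains the unit ball around $\bar y$, because $\rho\ge1$. The ellipsoid method applies. ∎

### B.3 Proof of Lemma 3 from Section 4: the oracle's weights

*Proof.* Constraint (6) forces $a_j=1$ whenever $x_j$ lies outside the span of the training covariates. Fix those coordinates and work inside the span. There $\sum_i\bar x_i\bar x_i^\top$ is positive definite, with least eigenvalue at least $2^{-\mathrm{poly}}$. So the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ near $\omega=\mathbf 1$, $a=\mathbf 1$, and the ellipsoid method applies.

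For the value, the oracle keeps each training index $i$ independently with probability $\min\{1,Q(\bar x_i)/(CP(\bar x_i))\}$. Let $I$ be the kept set and $n':=|I|$. Given $I$, the kept covariates are iid from $Q':=\min(Q,CP)/(1-D)$.

The count $n'$ is binomial with mean $n(1-D)/C\ge n/(2C)$. By a Chernoff bound, $n'\ge n/(4C)$ except with probability $e^{-n/(16C)}\le\delta/4$. Apply Fact 1 with $\theta=0$ to the test sample and to the kept sample, and use $\mathbb E_Q\phi\le\mathbb E_{Q'}\phi+D$. With probability at least $1-3\delta/4$, for all $v$,
$$\sum_j\phi(v\cdot x_j)\le2n\,\mathbb E_{Q'}\phi(v\cdot x)+2nD+\Delta\le\frac{4n}{n'}\sum_{i\in I}(v\cdot\bar x_i)^2+2nD+9C\Delta.\tag{7}$$

Set $\omega:=(8n/n')\mathbf 1_I$. Then $\|\omega\|_1=8n$ and $\|\omega\|_\infty\le32C$.

For a standard Gaussian $Z$ and a real $\alpha$, we have $\phi(\alpha Z)\ge\phi(\alpha)\phi(Z)$ and $\mathbb E\,\phi(Z)=1-\sqrt{2/(\pi e)}>1/2$. Averaging (7) over $v\sim\mathcal N(0,M)$ therefore gives, for every $M\succeq0$,
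$$\sum_j\min(1,x_j^\top Mx_j)-\sum_i\omega_i\bar x_i^\top M\bar x_i\le4nD+18C\Delta.$$
The left side is the minimum over $a\in[0,1]^n$ of
$$\sum_j\big(a_j+(1-a_j)x_j^\top Mx_j\big)-\sum_i\omega_i\bar x_i^\top M\bar x_i.$$

This expression is affine in each of $a$ and $M$, and $a$ ranges over a compact convex set. By Sion's minimax theorem, a single $a$ makes it at most $4nD+18C\Delta$ for all $M\succeq0$. Taking $M=vv^\top$ shows that $(a,\omega)$ has at most the claimed value in (5). ∎

### B.4 Proof of Lemma 4 from Section 5: polynomial weights

*Proof.* Fix a layer $j$. The indicator of $R_j$ lies in $\Omega_k$, since $R_j$ is a union of layers. By (4),
$$\frac1{n_j}\sum_{i\in R_j}u_i^2\le E_j:=8\epsilon_n^2+\frac{8\rho^2}{n_j}.$$
For $i\in B_j$, Cauchy–Schwarz gives
$$u_i^2\le(\bar x_i^\top G_j^+\bar x_i)\sum_{l\in R_j}u_l^2\le2dE_j.$$

Define $V_j:=\big(n_j^{-1}\sum_{i\in B_j}u_i^k\big)^{2/k}$. The vector equal to $u_i^{k-2}$ on $B_j$ and to $0$ elsewhere is nonnegative and lies in $\Omega_k$. By Hölder's inequality its $\ell_1$ norm is at most $n_jV_j^{k/2-1}$. So (4) gives
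$$V_j^{k/2}\le8\epsilon_n^2V_j^{k/2-1}+\frac{8\rho^2}{n_j}(2dE_j)^{k/2-1}.$$
If $V_j>E_j$, dividing by $V_j^{k/2-1}$ yields
$$V_j\le8\epsilon_n^2+\Lambda/n_j.$$
If $V_j\le E_j$, the same bound holds because $\Lambda\ge8\rho^2$. There are now two cases.

- If $\Lambda/n_j\le8\epsilon_n^2$, then $V_j\le16\epsilon_n^2$. Since $(z-\theta)_+\le\theta(z/\theta)^{k/2}$ for $z\ge0$,
$$\sum_{i\in B_j}(u_i^2-\theta)_+\le n_j\theta(V_j/\theta)^{k/2}\le n_j\theta/C.$$
- Otherwise $V_j\le2\Lambda/n_j$, and Hölder's inequality gives $\sum_{i\in B_j}u_i^2\le n_jV_j\le2\Lambda$.

Sum over the $J$ layers and use $\sum_jn_j\le2n$. ∎

### B.5 Proofs from Section 6: hardness

*Proof of Lemma 5.* Convert the samples to regression examples. Run the learner independently $\lceil10^5C\rceil$ times, clip its outputs to $[-1,1]$, and let $\hat h$ be their average. Put
$$\psi:=\mathrm{sign}(\hat h)\,\mathbf 1[|\hat h|\ge1/4].$$
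Declare "planted" if the mean of $y\psi(x)$ over $\lceil10^3C^2\rceil$ fresh examples exceeds $1/(10C)$.

In the null case $\mathbb E[y\psi(x)]=0$. By Hoeffding's inequality the test errs with probability at most $e^{-5}$.

In the planted case, fix $s$ and let $\bar h$ be the pointwise expectation of one clipped output. By Jensen's inequality, $\ell_Q(f,\bar h)\le2^{-12}$ for every $Q\le CP$. For any set $A$, some $Q\le CP$ has $Q(A)=\min(1,CP(A))$. Taking $A=\{|\bar h-f|>1/16\}$ gives $P(A)\le1/(16C)$.

By Chebyshev's inequality, $P(|\hat h-\bar h|>1/16)$ has expectation at most $256/(10^5C)$. By Markov's inequality it is at most $1/(16C)$ with probability at least $0.95$. In that case the set $B:=\{|\hat h-f|>1/8\}$ has mass at most $1/(8C)$.

Outside $B$ we have $\psi f\ge0$, and $\psi f\ge3/8$ wherever $|f|\ge3/8$. Hence
$$\mathbb E[y\psi(x)]=\mathbb E_P[\psi f]\ge\frac38\cdot\frac7{8C}-\frac1{8C}>\frac1{5C}.$$
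So the test errs with probability at most $0.05+e^{-5}$. ∎

*Proof of Lemma 6.* The function $g$ is symmetric, and it is odd because $K$ is. Also $|g(\pm\mathbf 1)|=1/2$ and $U(\{\mathbf 1,-\mathbf 1\})\ge4^{-K}$. It remains to approximate $g$.

Suppose $\tau$ has $j$ negative coordinates. Then $2g(\tau)=\mathbb E(-1)^{|S\cap S'|}$ for independent uniform sets with $|S|=K$ and $|S'|=j$. Fixing $S$ shows that this is the coefficient of $z^j$ in $(1-z)^K(1+z)^K=(1-z^2)^K$, divided by $\binom{2K}j$. It vanishes for odd $j$. For even $j$,
$$|2g(\tau)|=\binom K{j/2}\Big/\binom{2K}j\le\binom K{j/2}^{-1}\le2^{-\min(j,L-j)/2}.$$

So $2g$ is uniformly within $2^{-T/2}$ of a combination, with coefficients in $[-1,1]$, of the indicators of the $2T$ Hamming weights outside $[T,L-T]$. Approximate each indicator using Fact 3. This adds error at most $2T\cdot4^{-T}\le2^{-T}$. Halving gives a polynomial in $t$ of degree at most $\kappa_1\sqrt{TL}$ that is within $2^{-T/2}$ of $g$. ∎

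*Proof of Lemma 7.* Let $L:=\lfloor kC^{2/k}/41\rfloor$. Since $C^{2/k}\ge2^{16}$, we have $L\ge kC^{2/k}/42\ge1024k$. Put
$$H:=(e^3L/k)^{k/2},\qquad\beta:=\frac1{2H}.$$
As $2e^3<41$, we have $2H\le(2e^3L/k)^{k/2}\le C$, so $\beta\ge1/C$.

Let $q$ have degree at most $k$, and take norms under $U$. It has at most $(eL/k)^k$ nonzero Fourier coefficients. By Cauchy–Schwarz and Fact 2,
$$|q(\pm\mathbf 1)|\le(eL/k)^{k/2}\|q\|_2\le H\|q\|_1.$$
By Hölder's inequality, interpolation and Fact 2,
$$|\mathbb E_U[tq]|\le\|t\|_{2k}\,\|q\|_1^{1-1/k}\|q\|_2^{1/k}\le e\sqrt{2kL}\,\|q\|_1\le4\sqrt{kL}\,\|q\|_1.$$

The Hahn–Banach theorem now provides functions with $|\eta_0|\le H$ and $|\eta_1|\le4\sqrt{kL}$ such that, for all $q$ of degree at most $k$,
$$\mathbb E_U[\eta_0q]=\tfrac12\big(q(\mathbf 1)+q(-\mathbf 1)\big),\qquad\mathbb E_U[\eta_1q]=\mathbb E_U[tq].$$
Average both functions over permutations of the coordinates, then take the even part of $\eta_0$ and the odd part of $\eta_1$. This preserves the bounds and the identities.

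Writing $\delta_{\pm\mathbf 1}$ for point masses, define
$$\mu:=(1-\beta\eta_0)U+\frac\beta2(\delta_{\mathbf 1}+\delta_{-\mathbf 1}),\qquad g(\tau):=\frac1{2L}\Big(t(\tau)-\eta_1(\tau)\frac{U(\tau)}{\mu(\tau)}\Big).$$
Then $\mu\ge U/2$, and $\mathbb E_\mu q=\mathbb E_Uq$ whenever $\deg q\le k$. So $\mu$ is a $k$-wise uniform probability distribution. It is invariant under permutations and negation, and $\mu(\{\mathbf 1,-\mathbf 1\})\ge\beta\ge1/C$.

The function $g$ is odd and depends only on $t$. It satisfies
$$\Big|g-\frac t{2L}\Big|\le4\sqrt{k/L}\le\min\big\{1/8,\ 26\,C^{-1/k}\big\}.$$
In particular $|g|\le5/8$ and $g(\mathbf 1)\ge3/8$. So $(\mu,g)$ is a gadget with the stated parameters, and $\lambda=(1+g)\mu$ has full support.

Finally, if $|S|\le k-1$ then $t\chi_S$ has degree at most $k$, so
$$2L\,\mathbb E_\mu[g\chi_S]=\mathbb E_U[t\chi_S]-\mathbb E_U[\eta_1\chi_S]=0.$$
If $|S|=k$, then $g\chi_S$ is odd because $k$ is even, so again $\mathbb E_\mu[g\chi_S]=0$. Hence $\mathbb E_\lambda\chi_S=\mathbb E_\mu\chi_S=0$ for $1\le|S|\le k$, and $\lambda$ is $k$-wise uniform. ∎
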